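# A short convergence proof for the non-Euclidean PAPC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two theorems of Cohen, Sabach and Teboulle on the non-Euclidean Proximal Alternating Predictor Corrector algorithm. Under their standing assumptions, these are an $O(1/N)$ ergodic gap bound and, given two continuity conditions on the distance, convergence of the iterates to a saddle-point. Once the comparison point is moved to the origin, both follow from one inequality, by two choices of a free point in it. The proof does not need the strict step-size inequalities of the original convergence theorem. It also shows that, when the smooth term is strictly convex, one may drop the continuity condition that fails for the Kullback–Leibler distance.

**2020 Mathematics Subject Classification:** 90C25, 90C47, 65K05.

**Keywords:** saddle-point problem, primal-dual method, proximal distance, Bregman distance, ergodic rate, Fejér monotonicity.

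## 1 Introduction

This note concerns the convex-concave problem

$$\text{(M)}\qquad \min_{u\in\mathbb U}\max_{v\in\mathbb V}\ \{K(u,v):=f(u)+\langle u,\mathcal Av\rangle-g(v)\},$$

where $f$ has an $L$-Lipschitz gradient and a saddle-point exists (Section 2 lists the hypotheses). A standard method for (M), with a primal step-size $\tau$ and a dual step-size $\sigma$, is the Proximal Alternating Predictor Corrector (PAPC) algorithm [11, 4, 8]. In the Euclidean setting it has been analyzed (i) as the iteration of a nonexpansive map [4], (ii) as a forward-backward method in a modified metric [6], and (iii) through estimates of the primal-dual gap [8]. In that setting, convergence and ergodic rates are known for $\tau L<2$ and $\sigma\tau\|\mathcal A\|^2<4/3$ [10, 7]. An ergodic rate for a Bregman three-operator extension appears in [9].

Cohen, Sabach and Teboulle [5] allowed the dual step to use a proximal distance in the sense of Auslender and Teboulle [1], and called the resulting method NEPAPC. They proved an ergodic rate [5, Theorem 4.1] and, under continuity conditions on the distance, convergence of the iterates [5, Theorem 4.2]. Theirs is the only proof we know at this generality. It estimates the two partial gaps separately and builds a Lyapunov function from a distance corrected by a negative quadratic term. Two constants control the coercivity and the decrease of this function, and keeping them positive requires $\sigma\tau\|\mathcal A\|^2<1$ and $\tau L<1$.

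Our proof rests on two observations. First, any comparison point can be made the origin, and the gap is then simply $f+g$, with no coupling term. Second, an iteration splits into two half-steps whose estimates add up to one inequality containing a free point (Lemma 4.1). One choice of that point gives the rate. Another shows that the uncorrected distance to a saddle-point decreases and that $\mathcal Av^k$ converges, which makes limit points easy to identify. The convergence proof thus needs no corrected distance, no constants, no estimate of the primal increments and no passage to the limit in the full gap. Under Assumptions A and B below, which come from [5], it covers the closed range $\tau L\le1$, $\sigma\tau\|\mathcal A\|^2\le1$.

Several ingredients are known. The splitting into half-steps is explicit in Chen and Loris [3]. For the Euclidean distance, the decrease of the uncorrected distance is due to Chen, Huang and Zhang [4]; see also [3]. Proposition 3.1 is the proximal inequality of [1, 5], which we reprove. Telescoping and Fejér monotonicity are classical and are also used in [5]. Our contribution is the centered inequality, which yields both theorems for general proximal distances, and the resulting treatment of limit points.

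Sections 2 and 3 recall the setting, Section 4 contains the proof, and Section 5 treats the Kullback–Leibler distance.

**Notations.** We follow [12]. Norms are Euclidean and $\|\mathcal A\|$ is the operator norm. The symbols $\nabla_1$ and $\partial_1$ refer to the first argument of a function.

## 2 The Model and a Change of Origin

The spaces $\mathbb U$ and $\mathbb V$ are finite-dimensional and Euclidean, and $\mathcal A:\mathbb V\to\mathbb U$ is linear. The function $f:\mathbb U\to\mathbb R$ is convex with an $L$-Lipschitz gradient. The function $g:\mathbb V\to(-\infty,\infty]$ is proper, lower semicontinuous (lsc) and convex, with domain $S$. We assume that there is a *saddle-point*, that is, a pair $(u^*,v^*)\in\mathbb U\times S$ with

$$K(u^*,v)\le K(u^*,v^*)\le K(u,v^*)\qquad\text{for all }u\in\mathbb U,\ v\in S.$$

The saddle-points then form the product $S_p\times S_d$ of the primal and dual solution sets [12, Lemma 36.2]. For $w'=(u',v')$ and $w=(u,v)$ in $\mathbb U\times S$, the *gap* is

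$$\Lambda(w',w):=K(u',v)-K(u,v').$$

As in [5], $w'$ is an *$\varepsilon$-saddle-point* if $\Lambda(w',w)\le\varepsilon$ for all $w\in S_p\times S_d$.

Given $w^\circ=(u^\circ,v^\circ)\in\mathbb U\times S$, put

$$f^\circ(u):=K(u^\circ+u,v^\circ)-K(w^\circ),\qquad g^\circ(v):=K(w^\circ)-K(u^\circ,v^\circ+v).$$

These are translates of $f$ and $g$ plus affine functions, and

$$K(u^\circ+u,v^\circ+v)=K(w^\circ)+f^\circ(u)+\langle u,\mathcal Av\rangle-g^\circ(v).$$

So moving the origin to $w^\circ$ and subtracting a constant from $K$ gives a problem of the form (M), with the same $L$ and $\mathcal A$. We call this *centering at $w^\circ$*, and we drop the superscripts afterwards. A centered problem satisfies

$$f(0)=g(0)=0,\qquad \Lambda\big((u,v),0\big)=f(u)+g(v).\tag{2.1}$$

Its origin is a saddle-point exactly when $f\ge0$ and $g\ge0$.

We will use the identity

$$2\langle a-b,x\rangle+\|x-a\|^2=\|a\|^2-\|b\|^2+\|x-b\|^2,\tag{2.2}$$

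both sides of which equal $\|a\|^2-2\langle b,x\rangle+\|x\|^2$.

## 3 Proximal Distances and the Proximal Inequality

The following definition collects what we need from [5, Definitions 3.2 and 3.3], with the parameter $\lambda$ there equal to $1$.

**Definition 3.1** (Proximal pair). Let $C\subseteq\mathbb V$ be an open convex set that meets $S$. Functions $\mathcal D,\mathcal R:\mathbb V\times C\to(-\infty,\infty]$ form a *proximal pair* if the following hold.

(i) For each $s\in C$, the function $\mathcal D(\cdot,s)$ is proper, lsc and convex, and the interior of its domain is $C$. It is differentiable on $C$ and has no subgradient outside $C$.

(ii) For all $v\in S$ and $s,t\in C\cap S$,

$$\tfrac12\|v-s\|^2\le\mathcal R(v,s)<\infty,\tag{3.1}$$

$$\langle\nabla_1\mathcal D(t,s),v-t\rangle\le\mathcal R(v,s)-\mathcal R(v,t)-\tfrac12\|t-s\|^2.\tag{3.2}$$

**Proposition 3.1** (Proximal inequality). *Let $(\mathcal D,\mathcal R)$ be a proximal pair, $\sigma>0$, $p\in\mathbb U$ and $s\in C\cap S$. If $t$ maximizes $K(p,\cdot)-\sigma^{-1}\mathcal D(\cdot,s)$, then $t\in C\cap S$ and, for every $v\in S$,*

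$$K(p,v)-K(p,t)\le\frac1\sigma\Big(\mathcal R(v,s)-\mathcal R(v,t)-\frac12\|t-s\|^2\Big).\tag{3.3}$$

*Proof.* Subdifferentials of proper convex functions add when the relative interiors of their domains meet [12, Theorem 23.8]. This rule applies because the open set $C$ meets $S$, and hence meets $\operatorname{ri}S$. It gives $\xi\in\partial_1\mathcal D(t,s)$ with $\mathcal A^Tp-\xi/\sigma\in\partial g(t)$. Thus $t\in C\cap S$ and $\xi=\nabla_1\mathcal D(t,s)$. The subgradient inequality for $g$ reads $K(p,v)-K(p,t)\le\langle\xi,v-t\rangle/\sigma$, and (3.2) finishes the proof. □

## 4 The Non-Euclidean PAPC Algorithm

**Assumption A.** The functions $\mathcal D,\mathcal R$ form a proximal pair. For the step-size $\sigma$ in use, $K(p,\cdot)-\sigma^{-1}\mathcal D(\cdot,s)$ has a maximizer whenever $p\in\mathbb U$ and $s\in C\cap S$.

Assumption A of [5] implies this one. We write the method in terms of $K$, noting that $\nabla_1K(u,v)=\nabla f(u)+\mathcal Av$.

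> **Algorithm 1** (NEPAPC [5])
>
> **Initialization.** Choose $\tau,\sigma>0$ with $\tau L\le1$ and $\sigma\tau\|\mathcal A\|^2\le1$, and points $u^0\in\mathbb U$, $v^0\in C\cap S$.
>
> **General step.** For $k\ge1$:
>
> $$\begin{aligned}p^k&=u^{k-1}-\tau\nabla_1K(u^{k-1},v^{k-1}),\\ v^k&\in\operatorname{argmax}_{v}\{K(p^k,v)-\sigma^{-1}\mathcal D(v,v^{k-1})\},\\ u^k&=u^{k-1}-\tau\nabla_1K(u^{k-1},v^k).\end{aligned}$$

By Proposition 3.1 and induction, $w^k:=(u^k,v^k)$ is well defined and lies in $\mathbb U\times(C\cap S)$. The steps involve only $\mathcal D$ and $K$, and they are unchanged when a constant is added to $K$. Hence centering, with $C,\mathcal D,\mathcal R$ translated accordingly, turns a run of NEPAPC into a run of NEPAPC. It also preserves every hypothesis used below.

### 4.1 Convergence Analysis

For a centered problem, set $y^k:=u^{k-1}-\tau\nabla f(u^{k-1})$, so that

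$$p^k=y^k-\tau\mathcal Av^{k-1},\qquad u^k=y^k-\tau\mathcal Av^k.\tag{4.1}$$

Define also

$$E_k:=\frac{\|u^k\|^2}{2\tau}+\frac{\mathcal R(0,v^k)}{\sigma},\qquad q_k:=\frac\tau2\|\mathcal Av^k\|^2,\qquad \delta_k:=\frac{\|v^k-v^{k-1}\|^2}{2\sigma}-\frac\tau2\|\mathcal A(v^k-v^{k-1})\|^2.$$

Since $\sigma\tau\|\mathcal A\|^2\le1$, we have $\delta_k\ge0$ and, by (3.1), $E_k\ge q_k$.

**Lemma 4.1.** *Suppose that Assumption A holds and that the problem is centered at a point of $\mathbb U\times S$. Then, for all $k\ge1$ and $x\in\mathbb U$,*

$$f(x)+g(v^k)+q_{k-1}+\delta_k\le E_{k-1}-E_k+\frac1{2\tau}\|x-y^k\|^2.\tag{4.2}$$

*Proof.* Convexity and $f(0)=0$ give $f(u^{k-1})\le\langle\nabla f(u^{k-1}),u^{k-1}\rangle$. Insert this into the descent lemma at $u^{k-1}$ [2, Lemma 5.7], use $L\le1/\tau$, and apply (2.2) with $a=u^{k-1}$ and $b=y^k$:

$$f(x)\le\langle\nabla f(u^{k-1}),x\rangle+\frac{\|x-u^{k-1}\|^2}{2\tau}=\frac{\|u^{k-1}\|^2-\|y^k\|^2+\|x-y^k\|^2}{2\tau}.\tag{4.3}$$

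By (4.1), identity (2.2) at the triple $(a,b,x)=(y^k,\tau\mathcal Av^{k-1},\tau\mathcal Av^k)$ reads

$$\langle p^k,\mathcal Av^k\rangle=\frac{\|y^k\|^2-\|u^k\|^2}{2\tau}-q_{k-1}+\frac\tau2\|\mathcal A(v^k-v^{k-1})\|^2.$$

For $(p,s,t)=(p^k,v^{k-1},v^k)$ and $v=0$, the left side of (3.3) is $g(v^k)-\langle p^k,\mathcal Av^k\rangle$. Therefore

$$g(v^k)+q_{k-1}+\delta_k\le\frac{\|y^k\|^2-\|u^k\|^2}{2\tau}+\frac{\mathcal R(0,v^{k-1})-\mathcal R(0,v^k)}\sigma.\tag{4.4}$$

Adding (4.3) and (4.4) gives (4.2). □

The choice $x=u^k$ yields [5, Theorem 4.1], with the same constant.

**Theorem 4.1** (Ergodic rate). *Let $\{w^k\}$ be generated by Algorithm 1 under Assumption A, and let $\overline w^N:=\frac1N\sum_{k=1}^Nw^k$. For every $w=(u,v)\in\mathbb U\times S$ and $N\ge1$,*

$$\Lambda(\overline w^N,w)\le\frac1N\left(\frac{\|u-u^0\|^2}{2\tau}+\frac{\mathcal R(v,v^0)}\sigma-\frac\tau2\|\mathcal A(v-v^0)\|^2\right).\tag{4.5}$$

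*If, moreover, $S_p$ and $S_d$ are compact and $\mathcal R(\cdot,v^0)$ is bounded on compact subsets of $S$, then $\overline w^N$ is an $\varepsilon$-saddle-point with $\varepsilon=O(1/N)$.*

*Proof.* Center at $w$ and take $x=u^k$ in (4.2). By (4.1) its last term equals $q_k$, so

$$f(u^k)+g(v^k)\le(E_{k-1}-q_{k-1})-(E_k-q_k).$$

Sum over $k\le N$ and use $E_N\ge q_N$. By (2.1) and convexity, $\Lambda(\overline w^N,0)\le(E_0-q_0)/N$, which is (4.5). Under the additional hypotheses, the expression in parentheses in (4.5) is bounded above on $S_p\times S_d$. □

For the convergence of the iterates we recall the continuity conditions of [5].

**Assumption B.** Let $\{s^n\}$ and $\{t^n\}$ denote sequences in $C\cap S$.

(i) If $s^n$ and $t^n$ converge to the same point, then $\mathcal R(v,s^n)-\mathcal R(v,t^n)\to0$ for each $v\in S$.

(ii) If $s^n\to v\in S$, then $\mathcal R(v,s^n)\to0$.

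The choice $x=y^k$ yields the next result, which contains [5, Theorem 4.2].

**Theorem 4.2** (Convergence of the iterates). *Let $\{w^k\}$ be generated by Algorithm 1 under Assumption A. Equality is allowed in both step-size conditions.*

*(i) The sequence $\{w^k\}$ is bounded.*

*(ii) If Assumption B(i) holds, or if $f$ is strictly convex, then all limit points of $\{w^k\}$ are saddle-points.*

*(iii) If Assumption B(ii) holds in addition to the hypothesis of (ii), then $\{w^k\}$ converges to a saddle-point.*

*Proof.* Center at a saddle-point, so that $f,g\ge0$, and take $x=y^k$ in (4.2):

$$f(y^k)+g(v^k)+q_{k-1}+\delta_k\le E_{k-1}-E_k.\tag{4.6}$$

The four terms on the left are nonnegative. Hence $E_k$ is nonincreasing, which proves (i) by (3.1). Since $E_k\ge0$, each of the four terms tends to zero. In particular $\mathcal Av^k\to0$. By (4.1) and $\delta_k\to0$, it follows that

$$y^k-u^k\to0,\qquad p^k-u^k\to0,\qquad v^k-v^{k-1}\to0.$$

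Let $w^{k_n}\to\hat w=(\hat u,\hat v)$. Continuity of $f$ and lower semicontinuity of $g\ge0$ give

$$f(\hat u)=0,\qquad g(\hat v)=0,\qquad\mathcal A\hat v=0.$$

Thus $K(u,\hat v)=f(u)\ge0=K(\hat w)$ for all $u$. To prove (ii), it remains to show that $K(\hat u,v)\le0$ for $v\in S$. Under B(i), let $n\to\infty$ in (3.3) with $(p,s,t)=(p^{k_n},v^{k_n-1},v^{k_n})$. The right side tends to $0$. The left side tends to $K(\hat u,v)$, because $p^{k_n}\to\hat u$, $\mathcal Av^k\to0$ and $g(v^k)\to0$. If instead $f$ is strictly convex, then $0$ is its only minimizer, so $\hat u=0$ and $K(\hat u,v)=-g(v)\le0$.

For (iii), choose a limit point $\hat w$, which is a saddle-point by (ii), and center there. Then $E_k$ is nonincreasing, and by B(ii) it tends to zero along a subsequence. So $E_k\to0$, and (3.1) shows that the whole sequence converges to $\hat w$. □

**Remark 4.1.** Theorem 4.2 remains true when $\tau L\le1$ is relaxed to $\tau L<2$, at the price of one more standard fact. After centering at a saddle-point we have $\nabla f(0)=0$, and cocoercivity [2, Theorem 5.8] gives $\|\nabla f(u)\|^2\le L\langle\nabla f(u),u\rangle$. Hence

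$$\frac{\|u^{k-1}\|^2-\|y^k\|^2}{2\tau}\ge\Big(1-\frac{\tau L}2\Big)\langle\nabla f(u^{k-1}),u^{k-1}\rangle\ge\Big(1-\frac{\tau L}2\Big)f(u^{k-1}).$$

Combine this with (4.4), whose proof does not use $\tau L\le1$. The result is (4.6) with $(1-\tau L/2)f(u^{k-1})$ in place of $f(y^k)$. This term is nonnegative and again forces $f(\hat u)=0$, so the rest of the proof is unchanged.

## 5 Application: The Kullback–Leibler Distance

Let $S$ be the unit simplex in $\mathbb R^d$, $d\ge2$, and let $C=\mathbb R^d_{++}$. Take $\mathcal D=\mathcal R$ to be the Bregman distance of $\sum_iv_i\log v_i$. On $S\times(C\cap S)$ it equals $\sum_iv_i\log(v_i/s_i)$.

Pinsker's inequality $\mathcal R(v,s)\ge\frac12\|v-s\|_1^2$ gives (3.1). Together with the identity

$$\langle\nabla_1\mathcal D(t,s),v-t\rangle=\mathcal R(v,s)-\mathcal R(v,t)-\mathcal R(t,s),$$

it also gives (3.2). The maximum in Assumption A is attained because $S$ is compact. Assumption B(ii) holds because only coordinates with $v_i>0$ contribute to $\mathcal R(v,s)$.

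Assumption B(i), however, fails. For $s(\theta):=\big(\theta,\frac{1-\theta}{d-1},\dots,\frac{1-\theta}{d-1}\big)$ and $e_1:=(1,0,\dots,0)$, we have $\mathcal R(e_1,s(\theta))=-\log\theta$. The sequences $s(1/n)$ and $s(1/n^2)$, $n\ge2$, have the same limit, while the corresponding values differ by $\log n$.

Consequently [5, Theorem 4.2(ii),(iii)] does not apply to this distance, whereas Theorem 4.2 gives convergence whenever $f$ is strictly convex. This case is relevant to the logistic regression model of [5, Section 5], which combines Kullback–Leibler terms with a strongly convex $f$. We make no claim about convergence of the iterates for this distance when $f$ is merely convex.
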